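\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Interpolation with deep neural networks with continuous activations: numbers of neurons without smoothness or genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Madden showed that $O(\sqrt{nd'}+d')$ neurons can interpolate $n$ generic points of $\R^d\times\R^{d'}$ when the activation is real analytic and non-polynomial near a point. We prove a bound of the same order for all data sets with distinct inputs and for activations that may be nowhere differentiable. For every continuous non-polynomial activation, four layers and $O(\sqrt{nd'}+d'+s)$ neurons suffice, where $s$ is the width that one layer needs in order to keep $n$ inputs distinct. Three layers suffice if the activation is locally H\"older. The term $s$ is necessary, and it equals one unless the activation is locally constant on a dense open set. This characterizes the continuous activations for which $O(\sqrt n)$ neurons suffice at any fixed depth of at least four. With six layers the bound becomes $2\sqrt{nd'}+O(\sqrt n+d'+s)$, and the constant $2$ cannot be lowered.
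\end{abstract}

\section{Introduction}

Which activation functions make a neural network expressive? For approximation, the answer has been known since 1993: a continuous activation gives a universal two-layer network exactly when it is not a polynomial \citep{leshno}. Smoothness plays no role. Under the same condition, $n$ hidden neurons can interpolate any $n$ data points with distinct inputs \citep[Thm.~5.1]{pinkus}.

A deeper feedforward neural network (FNN) can do with far fewer neurons, because two adjacent layers of width $\sqrt n$ are joined by $n$ weights. \citet[Thm.~6.1]{madden} gave FNNs with $L\ge2$ hidden layers and fewer than $2\sqrt{2nd'}+d'+L$ hidden neurons that interpolate $n$ generic points of $\R^d\times\R^{d'}$. The activations must be real analytic at a point, and the last two must be non-polynomial there. The proof computes the rank of a Jacobian from Taylor coefficients. For an activation such as the Weierstrass function there is no Jacobian at any parameter, so it is not clear that the weights can be tuned to solve $n$ equations exactly.

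We show that they can, for every data set with distinct inputs. Apart from being a polynomial, there is only one way in which a continuous activation $\phi$ can fail: its first layer may lose track of which input is which. Let $s_\phi(n)$ be the least width with which one layer can keep any $n$ distinct real numbers distinct. Our main result, Theorem~\ref{thm:main}, is that for every continuous non-polynomial $\phi$,
\begin{align*}
O\big(\sqrt{nd'}+d'+s_\phi(n)\big)&\quad\text{neurons suffice with four layers, and}\\
2\sqrt{nd'}+O\big(\sqrt n+d'+s_\phi(n)\big)&\quad\text{neurons suffice with six layers.}
\end{align*}
If $\phi$ is locally H\"older, with any positive exponent, then the first bound holds with three layers. We have $s_\phi(n)=1$ if $\phi$ has a nonzero derivative somewhere, and also if it is nowhere locally constant on some interval. So the result covers continuous splines, the Weierstrass function, Brownian paths, and activations with an arbitrarily poor modulus of continuity. In contrast, the Cantor function needs $\Omega(n)$ neurons at every depth.

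\subsection{Results}

Theorem~\ref{thm:necessary} gives the necessary conditions, and Theorem~\ref{thm:cantor} treats the Cantor function.

Theorem~\ref{thm:lipschitz} handles three-layer FNNs with a Lipschitz activation, where a Jacobian is still available. The main work concerns activations that are not locally Lipschitz. Their normalized increments either concentrate on small sets or oscillate rapidly. In both cases a few neurons can be made to respond to a prescribed group of data points and almost ignore the rest (Lemma~\ref{lma:gate}). The oscillating case rests on an equidistribution result, Theorem~\ref{thm:equi}. This leads to the three-layer Theorems~\ref{thm:holder} and~\ref{thm:singular}.

Theorem~\ref{thm:four} removes the H\"older condition at the cost of one layer, and Lemma~\ref{lma:grid} gives the leading constant $2$ at the cost of two more. Theorem~\ref{thm:main} combines these results.

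\subsection{Related work}

Memory capacity was studied for threshold units by \citet{cover} and \citet{baum}. For three layers, \citet{huang} fitted arbitrary data to any precision with $O(\sqrt{nd'})$ sigmoid neurons, by splitting the data into groups and switching off each second-layer neuron outside its group. We also use groups, but we have no saturation with which to switch a neuron off. \citet{yun} proved exact interpolation of arbitrary data with about $4\sqrt{nd'}$ ReLU neurons or $2\sqrt{nd'}$ hard tanh neurons. The closest work is that of \citet{madden}, which builds on the two-layer analysis of \citet{mt}. The Cauchy--Binet expansion in Theorem~\ref{thm:lipschitz} follows those two papers. Lemma~\ref{lma:interior} is the doubling argument of \citet{bubeck} and \citet{mt}, with one half shared among the outputs.

\citet{park} and \citet{vardi} memorize with a sublinear number of parameters. They assume separated inputs and finitely many labels, whereas our labels are arbitrary real vectors.

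The proof of Theorem~\ref{thm:equi} uses the degree lowering method of \citet{peluse} and \citet{pp} from additive combinatorics. \citet{frantzikinakis} turned that method into a general criterion in ergodic theory, and our theorem is an analogue of his criterion. Related weak convergence results for products of three functions go back to \citet{jmr}.

\subsection{Organization}

Section~\ref{sec:prelims} collects notation and quoted results. Section~\ref{sec:model} defines the model and proves the necessary conditions. Sections~\ref{sec:three} and~\ref{sec:deep} contain the constructions with three layers and with more layers. Section~\ref{sec:main} proves the main theorem.

\section{Preliminaries}
\label{sec:prelims}

We assume $n\ge3$ throughout and write $[n]=\{1,\ldots,n\}$. The indicator vector of $I\subset[n]$ is $\one_I$, with $\one=\one_{[n]}$ and $e_i=\one_{\{i\}}$. Functions act on vectors entrywise, and $\circ$ is the entrywise product. A vector is \emph{injective} if its entries are distinct. We often use that a real vector space is not a finite union of proper subspaces. For example, a subspace of $\R^n$ that separates every pair of indices contains an injective vector.

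A function is \emph{nowhere polynomial} on an open interval if it is continuous there and is not a polynomial on any open subinterval. A continuous function on $\R$ is either nowhere polynomial on some interval or locally polynomial on a dense open set.

We quote five results.
\begin{itemize}
\item[(F1)] If $F:[0,1]^n\to\R^n$ is continuous, $F_i(y)\le1/4$ whenever $y_i=0$, and $F_i(y)\ge3/4$ whenever $y_i=1$, then the image of $F$ contains $[1/4,3/4]^n$. This is the Poincar\'e--Miranda theorem \citep{kulpa}.
\item[(F2)] If $\Omega\subset\R^2$ is nonempty and open and $O\subset\Omega^n$ is dense and open, then there is a Cantor set in $\Omega$ all of whose $n$-tuples of distinct points lie in $O$. This is Mycielski's theorem \citep[Thm.~19.1]{kechris}.
\item[(F3)] A finite union of closed zero-dimensional subsets of $\R^2$ has connected complement \citep[Thms.~II~2 and IV~4]{hw}.
\item[(F4)] If finitely many pairwise non-proportional vectors span $\R^r$, $r\ge3$, then some of them span a hyperplane $H$ such that all but one of the vectors in $H$ lie in a subspace of dimension $r-2$ \citep{hansen}.
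\item[(F5)] If $\gamma_1,\ldots,\gamma_k:[0,1]\to\R^k$ are continuous and the vectors $\gamma_j(1)-\gamma_j(0)$ are linearly independent, then the Minkowski sum of their images has nonempty interior \citep[Thm.~4]{bjj}.
\end{itemize}

We also use the uniformity norms of \citet{gowers} on $\T=\R/\Z$. Let $\ex(x)=\exp(2\pi ix)$ and let $\mathcal C$ be complex conjugation. For $h\in\T^r$ and bounded measurable $f$, set
\[
\Delta_hf(x)=\prod_{\sigma\in\{0,1\}^r}\mathcal C^{r-|\sigma|}f(x+\sigma\cdot h),\qquad \|f\|_{U^r}^{2^r}=\E_{x,h}\Delta_hf(x).
\]
Then $\|f\|_{U^{r+2}}^{2^{r+2}}=\E_{h\in\T^r}\|\Delta_hf\|_{U^2}^4$, and $\|f\|_{U^2}^4\le\max_\xi|\hat f(\xi)|^2$ if $|f|\le1$. Suppose $B$ is a product of functions on $\T^r$, each bounded by one and independent of at least one coordinate. Then $r$ applications of Cauchy--Schwarz give the box inequality
\begin{equation}
\label{eq:box}
|\E_h\Phi(h)B(h)|^{2^r}\le\E_{h^0,h^1\in\T^r}\prod_{\sigma\in\{0,1\}^r}\mathcal C^{|\sigma|}\Phi(h^\sigma),\qquad h^\sigma=(h_1^{\sigma_1},\ldots,h_r^{\sigma_r}).
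\end{equation}
For $\Phi(h)=f(x+h_1+\cdots+h_r)$, the right side equals $\|f\|_{U^r}^{2^r}$.

The last preliminary is a standard fact about ridge functions \citep[cf.][]{pinkus}.

\begin{lemma}
\label{lma:ridge}
Let $q\in\N$ and let $t\in\R^q$ be injective.
\begin{itemize}
\item[(a)] Let $\psi$ be nowhere polynomial on $U$, and let $\Omega=\{(a,b)\mid at+b\one\in U^q\}$. For $\xi\ne0$, the zero set of $\xi^\top\psi(at+b\one)$ is closed and nowhere dense in $\Omega$.
\item[(b)] If $\psi:\R\to\R$ is continuous and not a polynomial, then the vectors $\psi(at+b\one)$ span $\R^q$.
\end{itemize}
\end{lemma}
\begin{proof}
For continuous $f_1,\ldots,f_q$ we have, in the sense of distributions,
\begin{equation}
\label{eq:ridge}
\prod_{j\ne i}(\partial_a-t_j\partial_b)\sum_{j}f_j(at_j+b)=\prod_{j\ne i}(t_i-t_j)\,f_i^{(q-1)}(at_i+b).
\end{equation}
So if $\xi_i\neq0$ and $\xi^\top\psi(at+b\one)$ vanishes on a convex open set, then $\psi$ is a polynomial on the image of that set under $(a,b)\mapsto at_i+b$. Both claims follow.
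\end{proof}

\section{The FNN model}
\label{sec:model}

We use the model of \citet{madden}. An $(L+1)$-layer FNN with activations $(\psi_\ell)$ and hidden widths $(m_\ell)$ computes
\[
x\mapsto V^\top\psi_L\big(W_L^\top\cdots\psi_1(W_1^\top x+b_1)\cdots+b_L\big),
\]
where $m_0=d$, $W_\ell\in\R^{m_{\ell-1}\times m_\ell}$, $b_\ell\in\R^{m_\ell}$ and $V\in\R^{m_L\times d'}$. It has $m_1+\cdots+m_L+d'$ neurons. It \emph{interpolates $n$ arbitrary points} if, for all distinct $x_1,\ldots,x_n\in\R^d$ and all $y_1,\ldots,y_n\in\R^{d'}$, some choice of parameters maps each $x_i$ to $y_i$. Surplus neurons can be given zero outgoing weights, so it is enough to bound each width independently of the data.

Once the inputs are fixed, we identify a neuron with its vector of values in $\R^n$. The \emph{span} of a layer is the subspace spanned by its neurons and $\one$. If a layer has span $E$ and the next activation is $\phi$, then the possible neurons of the next layer are the vectors $\phi(g)$ with $g\in E$. The span of the input layer contains an injective vector, which we call $t$. Our constructions use the inputs only through $t$.

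The \emph{separation number} $s_\phi(n)$ is the least $s$ such that, for every injective $t\in\R^n$, some $s$ neurons $\phi(a_jt+b_j\one)$ together separate every pair of indices. Their span then contains an injective vector. By Lemma~\ref{lma:ridge}(b), $s_\phi(n)\le n$ for continuous non-polynomial $\phi$.

\begin{theorem}
\label{thm:necessary}
Suppose an $(L+1)$-layer FNN with activation $\phi$ and $N$ neurons interpolates $n$ arbitrary points. Then $m_1\ge s_\phi(n)$. If $\phi$ is a polynomial of degree $p$, then $n\le p^L+1$. If $\phi$ is locally Lipschitz, then $N>2\sqrt{nd'}-3$.
\end{theorem}
\begin{proof}
By taking inputs on a line we may assume $d=1$. Inputs that the first layer does not separate get equal outputs, which gives the first claim. For the second, each output is a polynomial of degree at most $p^L$ in the input. For the third, every weight joins an even layer to an odd layer, so there are at most $(N+1)^2/4+N<(N+3)^2/4$ parameters. A locally Lipschitz map onto $\R^{nd'}$ needs at least $nd'$ variables, since otherwise its image has measure zero.
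\end{proof}

\begin{lemma}
\label{lma:sep}
If $\phi$ has a nonzero derivative at some point, or is continuous on an open interval and constant on none of its open subintervals, then $s_\phi(n)=1$.
\end{lemma}
\begin{proof}
If $\phi'(c)\ne0$, then $\phi(\epsilon t+c\one)$ is injective for small $\epsilon>0$. In the second case, $(a,b)\mapsto(at_i+b,at_j+b)$ is invertible for $i\ne j$. Hence $\phi(at_i+b)=\phi(at_j+b)$ defines a nowhere dense subset of the open set where all arguments lie in the interval. Choose $(a,b)$ outside these finitely many subsets.
\end{proof}

Some assumption is needed in Lemma~\ref{lma:sep}, even for monotone H\"older activations.

\begin{theorem}
\label{thm:cantor}
If $\phi$ is the Cantor function, extended by constants outside $[0,1]$, then $s_\phi(n)\ge\lfloor n/2\rfloor/5$.
\end{theorem}
\begin{proof}
Let $C$ be the middle-thirds set. Define the shape of $\tau_1<\cdots<\tau_6$ to be $((\tau_i-\tau_1)/(\tau_6-\tau_1))_{i=2}^5\in\R^4$. By self-similarity, the shape of any six points of $C$ lies in the image $K$ of $\{\tau\in C^6\mid\tau_6-\tau_1\ge1/3\}$ under the same formula, which is Lipschitz on that set. Since $C^6$ is covered by $64^j$ cubes of side $3^{-j}$, and $64<3^4$, the compact set $K$ has measure zero.

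The shape map is continuous and open, so the preimage of $K$ is closed and nowhere dense. We can therefore choose $\lfloor n/2\rfloor$ disjoint open intervals such that no six points from different intervals have shape in $K$. Put two inputs in each interval. If $\phi(ax+b)$ separates such a pair, then $a\ne0$ and the image of that interval under $x\mapsto ax+b$ meets $C$. Since $C$ is symmetric, the choice of intervals allows this for at most five pairs, whatever the sign of $a$.
\end{proof}

For a subspace $E\subset\R^n$, let $S_K(E)$ be the set of linear combinations of at most $K$ vectors $\phi(g)$ with $g\in E$.

\begin{lemma}
\label{lma:interior}
If a layer has span $E$ and $S_K(E)$ has nonempty interior, then one more hidden layer, with activation $\phi$ and width $(d'+1)K$, can produce any $d'$ output vectors.
\end{lemma}
\begin{proof}
Fix an interior point $y^0$. Every vector is a multiple of $y'-y^0$ for some $y'\in S_K(E)$. Use $K$ neurons for $y^0$ and $K$ for each output.
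\end{proof}

\section{Three layers}
\label{sec:three}

Here $L=2$, the first activation is $\psi$, and the second is $\phi$. We first describe what the first hidden layer can span. We then verify the hypothesis of Lemma~\ref{lma:interior}, by a rank computation if $\phi$ is locally Lipschitz and by magnifying its increments if it is not.

Call a subspace $E\ni\one$ \emph{$m$-free} if, whenever $|J|\le m$ and $I\not\subset J$, the entries $u_j$ for $j\in J$ and the sum $\sum_{i\in I}u_i$ can be prescribed arbitrarily with $u\in E$. For $m\ge1$, such a space contains an injective vector. For $|G|\le m$, it restricts onto $\R^G$ and contains a vector whose zero set is exactly $G$.

\begin{lemma}
\label{lma:free}
If $\psi$ is nowhere polynomial on an interval, then some $m$ neurons $\psi(at+b\one)$ have an $m$-free span.
\end{lemma}
\begin{proof}
Consider the finitely many spaces $W=\spn(\{e_j\mid j\in J\}\cup\{\one_I\})$ with $|J|\le m$ and $I\not\subset J$. We need $W\cap E^\perp=0$ for all of them. For $E=\R\one$, these intersections have dimension at most $m$. Pick a nonzero vector in each nonzero intersection. By Lemma~\ref{lma:ridge}(a), some neuron is orthogonal to none of these vectors. Adding it to $E$ lowers every positive dimension by one. Repeat $m$ times.
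\end{proof}

When $\psi$ has a polynomial piece, we obtain a triangular structure instead.

\begin{lemma}
\label{lma:triangle}
Let $\psi:\R\to\R$ be continuous, not a polynomial, and equal to a polynomial of degree at most $p$ on an open interval. There are $p$ first-layer neurons with the following property. For nonempty $J\subset[n]$ and $k\in\N$, adding $q=\lceil|J|/k\rceil$ neurons gives a partition $B_1,\ldots,B_q$ of $J$ into blocks of size at most $k$, and vectors $u^1,\ldots,u^q$ in the span, such that $u^\ell$ has no zero on $B_\ell$ and vanishes on $B_1\cup\cdots\cup B_{\ell-1}$.
\end{lemma}
\begin{proof}
Call the polynomial $P$. For small $\epsilon>0$ and $b$ in a suitable interval, $P(\epsilon t+b\one)$ is a neuron. Differentiating in $b$ shows that these neurons and $\one$ span all polynomials in $t$ of degree at most $\deg P$, and $p$ of the neurons suffice. So, with $\eta=\psi-P$, each vector $\eta(at+b\one)$ costs one more neuron.

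Let $\mu(a,b)$ be the number of $i\in J$ with $\eta(at_i+b)\ne0$. We claim that $\mu$ takes every value from $0$ to $|J|$. The two extreme values occur with $a=0$. The boundary $K$ of $\{\eta\ne0\}$ is closed and nowhere dense in $\R$, so $K\times K$ is zero-dimensional. The set where at least two of the numbers $at_i+b$ lie in $K$ is a finite union of invertible linear images of $K\times K$. By (F3), its complement $Y$ is connected. Near a point $(a,b)\in Y$, the function $\mu$ can take only the values $\mu(a,b)$ and $\mu(a,b)+1$. If an intermediate value $j$ were omitted, then $\{\mu<j\}$ and $\{\mu>j\}$ would split $Y$ into two open sets. Both are nonempty, because the extreme values are attained with $a=0$ and $b\notin K$. This proves the claim.

Choose $u^q$ with exactly $\min\{k,|J|\}$ nonzero entries in $J$, and let $B_q$ be the set of those entries. Then repeat on $J\setminus B_q$.
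\end{proof}

We can now dispose of the Lipschitz case.

\begin{theorem}
\label{thm:lipschitz}
Let $m\in\N$ and $k=\lceil n/m\rceil$. A three-layer FNN interpolates $n$ arbitrary points in each of the following cases.
\begin{itemize}
\item[(a)] $\psi$ is nowhere polynomial on an interval, $\phi$ is locally Lipschitz and non-polynomial on an open interval $U$, and the widths are $(m,(d'+1)k)$.
\item[(b)] $\psi$ is as in Lemma~\ref{lma:triangle}, $\phi$ is locally Lipschitz and non-polynomial on $U=\R$, and the widths are $(m+p+s_\psi(n),(d'+1)k)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $f=\phi'$, which exists almost everywhere. We will find a first-layer span $E$ and $g^1,\ldots,g^k\in E\cap U^n$, at whose entries $f$ exists, such that
\begin{equation}
\label{eq:rank}
f(g^1)\circ E+\cdots+f(g^k)\circ E=\R^n.
\end{equation}
Then $y=\sum_jf(g^j)\circ h^j(y)$ for some linear maps $h^j:\R^n\to E$. As $\epsilon\to0$, the sum $\epsilon^{-1}\sum_j[\phi(g^j+\epsilon h^j(y))-\phi(g^j)]$ tends to $y$ uniformly on $[0,1]^n$. So (F1) and Lemma~\ref{lma:interior} finish the proof.

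(a) Let $E$ be $m$-free. Let $T\subset\R^n$ be a subspace of codimension at least $r$, where $1\le r\le m$. It suffices to find $g$ with $\dim(T+f(g)\circ E)\ge\dim T+r$. Choose $I$ of size $r$ such that the $e_i$, $i\in I$, are independent modulo $T$. Choose $A\in\R^{r\times n}$ that annihilates $T$ and whose columns in $I$ form the identity. Choose $Z\in\R^{n\times r}$ with columns in $E$ and whose rows in $I$ form the identity. By Cauchy--Binet,
\[
\det\big(A\,\diag(f(g))Z\big)=\sum_{|J|=r}c_J\prod_{j\in J}f(g_j),\qquad c_I=1.
\]
Any $g$ at which this is nonzero will do. Suppose it vanishes almost everywhere on $E\cap U^n$.

For each $J\ne I$, take $u^J\in E$ that vanishes on $J$ and has $\sum_{i\in I}u_i^J=1$. Differentiate, in the sense of distributions, once in each direction $u^J$. Only the term $I$ survives. Hence $Q(\partial)f^{\otimes r}=0$ on the projection of $E\cap U^n$ to $\R^I$, where
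\[
Q(\zeta)=\prod_{J\ne I}\sum_{i\in I}u_i^J\zeta_i,\qquad Q(\lambda,\ldots,\lambda)\ne0\text{ for all }\lambda\in\mathbb C\setminus\{0\}.
\]
This projection is open and contains the diagonal of $U^I$. So it contains $U_0^I$ for some open interval $U_0$ on which $\phi$ is not a polynomial. Let $R$ generate the ideal of complex polynomials with $R(\partial)f=0$ on $U_0$. If $R=0$, then the derivatives of $f$ are linearly independent, hence so are their tensor products, and $Q=0$. This is false, so $R\ne0$. Since $f$ is not a polynomial on $U_0$, $R$ has a root $\lambda\ne0$. Divide $Q$ by the polynomials $R(\zeta_i)$, $i\in I$. The remainder annihilates $f^{\otimes r}$ and has degree below $\deg R$ in each variable, so it is zero by the same independence argument. Thus $Q(\lambda,\ldots,\lambda)=0$, a contradiction.

(b) Apply Lemma~\ref{lma:triangle} with $J=[n]$, so that $q\le m$. Add $s_\psi(n)$ neurons to put an injective vector $z$ in $E$. Given nonzero vectors $\xi^\ell$ supported on $B_\ell$, we claim that some
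\[
g=az+b\one+\lambda_1u^1+\cdots+\lambda_qu^q
\]
has $(\xi^\ell)^\top f(g)\ne0$ for every $\ell$. The first $\ell$ conditions define a set $A_\ell$ in the variables $(a,b,\lambda_1,\ldots,\lambda_\ell)$, with $A_0=\R^2$. Suppose $A_{\ell-1}$ has positive measure and $A_\ell$ does not. By Fubini's theorem, there are constants $c_i$ and a set $A\subset\R^2$ of positive measure such that
\[
\sum_{i\in B_\ell}\xi_i^\ell f(az_i+b+c_i+\lambda u_i^\ell)=0\quad\text{for all }(a,b)\in A\text{ and almost all }\lambda.
\]
For a test function $\rho$, let $f_i(x)=\int f(x+c_i+\lambda u_i^\ell)\rho(\lambda)\,d\lambda$. This is smooth because $u_i^\ell\ne0$. The smooth function $\sum_i\xi_i^\ell f_i(az_i+b)$ vanishes on $A$, so it vanishes to infinite order at a fixed density point $(a_0,b_0)$ of $A$. Fix $i$ with $\xi_i^\ell\ne0$. By \eqref{eq:ridge}, $f_i^{(|B_\ell|-1)}(a_0z_i+b_0)=0$. Since $\rho$ is arbitrary, $f^{(|B_\ell|-1)}=0$ as a distribution on $\R$. This contradiction proves the claim.

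Apply the claim $k$ times, each time taking $\xi^\ell$ orthogonal to the earlier vectors $f(g^j)$ if possible. The restrictions of $f(g^1),\ldots,f(g^k)$ then span $\R^{B_\ell}$ for every $\ell$. By triangularity, the vectors $f(g^j)\circ u^\ell$ span $\R^n$, which gives \eqref{eq:rank}.
\end{proof}

For the rest of the section, $\phi$ is not locally Lipschitz. We magnify it near a steep increment, chosen by the usual point selection argument of blow-up analysis. Let $I_0=[-1/4,1/4]$.

\begin{lemma}
\label{lma:blowup}
Let $\phi$ be continuous but not locally Lipschitz on an open interval $U$. Let $\alpha\in[0,1)$, and if $\alpha>0$ assume that $\phi$ is $\alpha$-H\"older on $U$. There are sequences $c_\nu\to c_*\in U$, positive $r_\nu,\delta_\nu\to0$, and $\omega_\nu\ne0$ with $\delta_\nu/\omega_\nu\to0$, such that the functions
\[
\theta_\nu(x,\tau)=\frac{\phi(c_\nu+r_\nu x+\delta_\nu\tau)-\phi(c_\nu+r_\nu x)}{\omega_\nu},\qquad x\in I_0,
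\]
have the following properties.
\begin{itemize}
\item[(i)] $\theta_\nu(x,0)=0$ and $\theta_\nu(0,1)=1$.
\item[(ii)] For each $M$ and all large $\nu$, $|\theta_\nu(x,\tau)-\theta_\nu(x,\tau')|\le2|\tau-\tau'|^\alpha$ whenever $x\in I_0$, $|\tau|,|\tau'|\le M$ and $0<|\tau-\tau'|\le1$.
\item[(iii)] For each $\tau$, $\theta_\nu(\cdot,\tau)\to0$ weakly in $L^2(I_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
Take compact intervals $K,K'\subset U$, with $K$ in the interior of $K'$, such that $\phi$ is not Lipschitz on $K$. Let $B=\max_{K'}|\phi|$. To a pair $(c,\delta)$ with $\delta>0$, attach
\[
\omega=\phi(c+\delta)-\phi(c),\qquad A=|\omega|/\delta,\qquad H=|\omega|/\delta^\alpha.
\]
Start with $[c,c+\delta]\subset K$ and $A\ge\nu$. As long as some pair $(c',\delta')$ has $|c'-c|\le A^{-1/2}$, $\delta'\le\delta$ and $H'>2H$, move to it. Each move more than doubles $A=H\delta^{\alpha-1}$. So $c$ travels at most $4\nu^{-1/2}$ in total, while $\delta\le2B/\nu$. For large $\nu$, all the intervals considered therefore lie in $K'$, where $H$ is bounded, and the process stops.

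Let $c_\nu,\delta_\nu,\omega_\nu,A_\nu$ be the final values, set $r_\nu=A_\nu^{-1/2}$, and pass to a subsequence along which $c_\nu$ converges. Property (i) holds by definition. Since $\delta_\nu/r_\nu\le2BA_\nu^{-1/2}\to0$, the stopping rule gives (ii). The integral of $\theta_\nu(\cdot,\tau)$ over any subinterval of $I_0$ has modulus at most $2B|\tau|\delta_\nu/(r_\nu|\omega_\nu|)=2B|\tau|A_\nu^{-1/2}$. Together with the uniform bound from (ii), this gives (iii).
\end{proof}

If the convergence in (iii) is not strong, then $\theta_\nu$ oscillates in $x$, and we want to put each data point at a phase of our choice. The next theorem shows that two first-layer neurons are enough for this, however large $n$ is.

\begin{theorem}
\label{thm:equi}
Let $z\in\R^n$ be injective. Let $w$ be a bounded random vector with $\mathbb P(\xi^\top w=0)=0$ for all $\xi\in\R^n\setminus\{0\}$. Let $b$ be uniform on $[-1/2,1/2)$ and let $a_1,\ldots,a_{n-1},\lambda$ be uniform on $[-\kappa,\kappa]$, all independent of each other and of $w$. Set
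\[
X=b\one+(a_1+\cdots+a_{n-1})z+\lambda w,
\]
where $\kappa>0$ is so small that always $\|X-b\one\|_\infty\le1/8$. For bounded measurable $f_i$ on $\T$, let $\Lambda(f_1,\ldots,f_n)=\E\prod_if_i(X_i)$. If $|f_{i,\nu}|\le1$ and $f_{i,\nu}\to\rho_i$ weakly in $L^2(\T)$ for each $i$, then
\[
\Lambda(f_{1,\nu},\ldots,f_{n,\nu})\to\Lambda(\rho_1,\ldots,\rho_n).
\]
\end{theorem}
\begin{proof}
All functions $f_i$ below are bounded by one. We start with two estimates. The first is
\begin{equation}
\label{eq:decay}
\E\,\ex(\xi^\top X)\to0\quad\text{as }\|\xi\|\to\infty.
\end{equation}
Indeed, averaging over $\lambda$ bounds its modulus by $\E\min\{1,(\kappa|\xi^\top w|)^{-1}\}$. Along any sequence for which $\|\xi\|\to\infty$ and $\xi/\|\xi\|$ converges, $|\xi^\top w|\to\infty$ almost surely. So dominated convergence applies.

The second is that, for some constant $C$ and every $\ell\in[n]$,
\begin{equation}
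\label{eq:control}
|\Lambda(f_1,\ldots,f_n)|\le C\|f_\ell\|_{U^{n-1}}.
\end{equation}
To see this, index the $a_j$ by $j\ne\ell$ and condition on $\lambda w$. The variable $x=b+\sum_ja_jz_j$ is uniform on $\T$ and independent of the $a_j$, and $X_i=x+\sum_ja_j(z_i-z_j)+\lambda w_i$. Each $h_j=a_j(z_\ell-z_j)$ is uniform on an arc of $\T$ and determines $a_j$. Write the expectation over the $a_j$ as an integral over $h\in\T^{n-1}$. For $i\ne\ell$, the factor $f_i(X_i)$ does not depend on $h_i$. Each density is bounded and depends on only one of the $n-1\ge2$ coordinates. So \eqref{eq:box} gives \eqref{eq:control}.

Write $A\gg1$ if $A$ is bounded below by a positive constant that depends only on $\epsilon$ and the law of $X$, and $A\ll1$ if it is bounded above by such a constant. We prove the following claim:
\begin{center}
if $|\Lambda(f_1,\ldots,f_n)|\ge\epsilon$, then each $f_j$ has $|\hat f_j(\xi)|\gg1$ for some integer $\xi$ with $|\xi|\ll1$.
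\end{center}
The theorem follows from the claim by telescoping, because each Fourier coefficient of $(f_{j,\nu}-\rho_j)/2$ tends to zero.

Call $x\mapsto c\,\ex(\xi x)$ a character if $|c|=1$ and $\xi\in\Z$. We use induction on the number $q$ of the $f_i$ that are not characters, for all $\epsilon$ at once. Suppose first that each $f_i$ with $i\ne\ell$ is a character, with frequency $\xi_i$. Put $\xi_\ell=-\sum_{i\ne\ell}\xi_i$. Averaging over $b$ gives $|\Lambda|=|\hat f_\ell(\xi_\ell)|\,|\E\,\ex(\xi^\top X)|$. So \eqref{eq:decay} proves the claim for $q\le1$.

Let $q\ge2$, fix $j$, and choose $\ell\ne j$ such that $f_\ell$ is not a character. It suffices to replace $f_\ell$ by a character while keeping $|\Lambda|\gg1$. Modulo one, $X_\ell$ is uniform and independent of $v=X-X_\ell\one$. Set
\[
F_v(x)=\prod_{i\ne\ell}f_i(x+v_i),\qquad F=\E_vF_v,
\]
so that $\Lambda=\int f_\ell F$. Then $\|F\|_2\ge\epsilon$, and \eqref{eq:control} with $\bar F$ in place of $f_\ell$ gives $\|F\|_{U^{n-1}}\gg1$. We show that, for $1\le r\le n-3$,
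\begin{equation}
\label{eq:lower}
\|F\|_{U^{r+2}}\gg1\quad\Longrightarrow\quad\|F\|_{U^{r+1}}\gg1.
\end{equation}
It then follows that $\|F\|_{U^2}\gg1$, so $F$ correlates with a character, as required.

Assume the left side of \eqref{eq:lower}. There are a set $H\subset\T^r$ of measure $\gg1$ and a measurable $\chi:\T^r\to\Z$ such that
\begin{equation}
\label{eq:large}
\big|\E_x\Delta_hF(x)\,\ex(\chi(h)x)\big|\gg1\quad\text{for }h\in H.
\end{equation}
On $H$, let $\beta(h)$ be the unimodular number that makes this average positive, and let $\beta=0$ elsewhere. Then $\E_{x,h}\beta(h)\ex(\chi(h)x)\Delta_hF(x)\gg1$. In $\Delta_hF(x)$, expand the single factor $F(x+h_1+\cdots+h_r)$ as an average over $v$. Every other factor of $\Delta_hF(x)$ omits some $h_i$. For fixed $x$ and $v$, apply \eqref{eq:box} to
\[
\Phi(h)=\beta(h)\,\ex(\chi(h)x)\,F_v(x+h_1+\cdots+h_r).
\]
Averaging over $x$ and $v$ and using Jensen's inequality, we get
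\[
\E_{h^0,h^1}|\beta(h^0)|\,|\Lambda(\tilde f_1,\ldots,\tilde f_n)|\gg1,
\]
where
\[
\tilde f_i(x)=\prod_\sigma\mathcal C^{|\sigma|}f_i(x+h_1^{\sigma_1}+\cdots+h_r^{\sigma_r})\ \ (i\ne\ell),\qquad
\tilde f_\ell(x)=\ex(\tilde\chi x),\qquad\tilde\chi=\sum_\sigma(-1)^{|\sigma|}\chi(h^\sigma).
\]
At most $q-1$ of these functions are not characters. By induction, $|\tilde\chi|\ll1$ on a subset of $H\times\T^r$ of measure $\gg1$. Fix the value of $\tilde\chi$ and then $h^1$ by the pigeonhole principle, and solve for $\chi(h^0)$. This gives $\chi=\chi_1+\cdots+\chi_r$ on a subset of $H$ of measure $\gg1$, where $\chi_i:\T^r\to\Z$ does not depend on $h_i$. By \eqref{eq:large},
\[
\E_{x,h_0,h}\,\Delta_{(h_0,h)}F(x)\prod_{i=1}^r\ex(\chi_i(h)h_0)
=\E_h\Big|\E_x\Delta_hF(x)\prod_{i=1}^r\ex(\chi_i(h)x)\Big|^2\gg1.
\]
On the left, every factor other than $F(x+h_0+\cdots+h_r)$ omits one of $h_0,\ldots,h_r$. So \eqref{eq:box} bounds the left side by $\|F\|_{U^{r+1}}$. This proves \eqref{eq:lower}.
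\end{proof}

We now build the replacement for a saturating neuron.

\begin{lemma}
\label{lma:gate}
Let $\psi$ be nowhere polynomial on an interval, and let $\phi$, $U$ and $\alpha$ be as in Lemma~\ref{lma:blowup}. Let $M\ge1$. Put $T=[-M,M]$ if $\alpha>0$ and $T=\{1\}$ if $\alpha=0$. Let $z\in\R^n$ be injective, let $u\in\R^n$ have zero set $G$, and let $\epsilon>0$. Then there are a neuron $w=\psi(at+b\one)$, a vector $g\in\spn\{\one,z,u,w\}$, and numbers $c,\delta$ and $\omega\ne0$ such that the functions
\[
\Gamma_i(\tau)=\frac{\phi(g_i+\delta\tau)-\phi(g_i)-\phi(c+\delta\tau)+\phi(c)}{\omega},\qquad\tau\in T,
\]
evaluate $\phi$ only in $U$ and satisfy
\begin{equation}
\label{eq:gate}
|\Gamma_i(1)-1|\le\epsilon\quad\text{for }i\in G,\qquad\sup_{\tau\in T}|\Gamma_i(\tau)|\le\epsilon\quad\text{for }i\notin G.
\end{equation}
\end{lemma}
\begin{proof}
There are two cases. In the first, $\int_{I_0}|\theta_\nu(x,\tau)|\,dx\to0$ for every $\tau$, and we put $\tau_0=\gamma=1$. In the second, $\int_{I_0}|\theta_\nu(x,\tau_0)|\,dx\ge\gamma$ along a subsequence, for some $\tau_0$ and some $\gamma>0$. Let $\Theta_\nu(x)\in C(T)$ be the function $\tau\mapsto\theta_\nu(x,\tau_0\tau)$. By Lemma~\ref{lma:blowup} and the Arzel\`a--Ascoli theorem, for large $\nu$ these functions lie in a fixed compact set $\mathcal K\subset C(T)$.

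Let $0<\eta<\gamma\min\{1,\epsilon\}/4$. We will find an arbitrarily large $\nu$, a neuron $w$, a vector $X\in\spn\{\one,z,u,w\}\cap I_0^n$, a point $x'\in I_0$, and a number $D$ with $|D|\ge\gamma/2$, such that
\begin{equation}
\label{eq:pattern}
|\Theta_\nu(X_i)(1)-\Theta_\nu(x')(1)-D|\le2\eta\ \ (i\in G),\qquad\|\Theta_\nu(X_i)-\Theta_\nu(x')\|_\infty\le2\eta\ \ (i\notin G).
\end{equation}
The lemma then holds with $g=c_\nu\one+r_\nu X$, $c=c_\nu+r_\nu x'$, $\delta=\tau_0\delta_\nu$ and $\omega=D\omega_\nu$.

In the first case, equicontinuity on $T$ gives $\int_{I_0}\|\Theta_\nu(x)\|_\infty\,dx\to0$. Scale $u$ so that $u\in I_0^n$. For large $\nu$, there are $x'\in I_0$ and $\lambda\in[0,1]$ such that $\Theta_\nu(x')$ and all $\Theta_\nu(\lambda u_i)$ with $i\notin G$ have norm at most $\eta$. Take $X=\lambda u$, $D=1$ and any $w$.

In the second case we use Theorem~\ref{thm:equi}. By Lemma~\ref{lma:ridge}(a), applied to one point at a time, the $n$-tuples of points of $\Omega$ whose neurons are linearly independent form a dense open set. Take the Cantor set given by (F2), draw a point from a nonatomic probability measure on it, and let $w$ be the corresponding neuron. A hyperplane through the origin contains the neurons of at most $n-1$ points of the Cantor set. So $w$ satisfies the hypothesis of Theorem~\ref{thm:equi}. Let $X$ be the random vector defined there.

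Partition $\mathcal K$ into finitely many Borel cells $V$ of diameter at most $\eta$, and let $v_V$ be the value at $1$ of some element of $V$. Let $f_{V,\nu}$ be the indicator of $\{x\in I_0\mid\Theta_\nu(x)\in V\}$, viewed as a function on $\T$. Along a further subsequence, $f_{V,\nu}\to\rho_V$ weakly for each $V$. On $I_0$, the $\rho_V$ are nonnegative and sum to one. By Lemma~\ref{lma:blowup}(iii) and the choice of $\gamma$,
\[
\Big|\sum_Vv_V\rho_V\Big|\le\eta\quad\text{almost everywhere},\qquad\int_{I_0}\sum_V|v_V|\rho_V\ge\gamma-\eta.
\]
Hence there are cells $V,V'$ with $|v_V-v_{V'}|\ge\gamma-2\eta$ such that $\rho_V$ and $\rho_{V'}$ are both positive on a set $A$ of positive measure.

Put $V_i=V$ for $i\in G$ and $V_i=V'$ otherwise. Any $n$ sufficiently small translates of $A$ meet in positive measure, and $X-b\one$ is as small as we wish with positive probability. So $\Lambda(\rho_{V_1},\ldots,\rho_{V_n})>0$. By Theorem~\ref{thm:equi}, for large $\nu$ some realization of $X$ has $f_{V_i,\nu}(X_i)=1$ for all $i$. Since $|X_i|\le5/8$, each $X_i$ lies in $I_0$ itself and not in an integer translate. Take any $x'$ with $\Theta_\nu(x')\in V'$, and put $D=v_V-v_{V'}$. This gives \eqref{eq:pattern}.
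\end{proof}

\begin{theorem}
\label{thm:holder}
Let $\psi$ be nowhere polynomial on an interval, and let $\phi$ be H\"older and non-polynomial on an open interval. Let $m\in\N$ and $k=\lceil n/m\rceil$. Then the three-layer FNN with widths $(m+k,2(d'+1)k)$ interpolates $n$ arbitrary points.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lipschitz}(a), we may assume that $\phi$ is not locally Lipschitz on its interval. Use $m$ neurons to obtain an $m$-free space $E_0$, and partition $[n]$ into groups $G_1,\ldots,G_k$ of size at most $m$. Choose linear maps $h^j:\R^n\to E_0$ such that $h^j(y)$ agrees with $y$ on $G_j$. Let $M\ge1$ bound their entries for $y\in[0,1]^n$.

Apply Lemma~\ref{lma:gate} to each $G_j$, with $z,u\in E_0$ and $\epsilon=1/(4k)$. This adds $k$ neurons to the first layer and gives functions $\Gamma_i^j$. Define
\begin{equation}
\label{eq:F}
F_i(y)=\sum_{j=1}^k\Gamma_i^j\big(h_i^j(y)\big),\qquad y\in[0,1]^n.
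\end{equation}
For $i\in G_j$, the value $F_i(y)$ is within $(k-1)\epsilon$ of $\Gamma_i^j(y_i)$. Since $\Gamma_i^j(0)=0$ and $\Gamma_i^j(1)\ge1-\epsilon$, (F1) shows that the image of $F$ has nonempty interior. Up to a vector that does not depend on $y$, $F(y)$ is a linear combination of $2k$ second-layer neurons. Apply Lemma~\ref{lma:interior} with $K=2k$.
\end{proof}

It remains to treat activations such as $x$ plus the Cantor function. Here no free span is available, but there is also no need for equidistribution.

\begin{theorem}
\label{thm:singular}
Let $\psi=\phi$ be continuous on $\R$, locally polynomial on a dense open set, and not locally Lipschitz. Let $p$ bound the degree of one of its polynomial pieces. Then a three-layer FNN with $O(\sqrt{nd'}+d')+p+s_\phi(n)$ neurons interpolates $n$ arbitrary points. The implied constant is absolute.
\end{theorem}
\begin{proof}
We use a consequence of (F4) that goes back to \citet{be}. A finite set of pairwise non-proportional nonzero vectors of rank $r\ge1$ has an independent subset of size at least $r/3$ whose span contains none of the other vectors. For $r\le3$, take one vector. For $r\ge4$, apply induction to the vectors in the $(r-2)$-dimensional subspace from (F4), and add the remaining vector of $H$.

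Begin the first layer with the $p$ neurons of Lemma~\ref{lma:triangle} and with $s_\phi(n)$ separating neurons. The coordinate functionals on its span $E$ are then pairwise non-proportional, and they remain so as $E$ grows. We construct an ordered partition $G_1,\ldots,G_K$ of $[n]$ such that $E$ restricts onto each $\R^{G_j}$ and contains a vector $v^j$ that vanishes on $G_j$ and nowhere on $G_{j+1}\cup\cdots\cup G_K$.

Let $J$ be the set of indices not yet assigned. If $0<|J|\le d'$, apply Lemma~\ref{lma:triangle} with $k=1$ and make $J$ the last group, with $v^K=0$. If $|J|>d'$, apply it with $k=\lceil\sqrt{|J|/d'}\rceil$, which adds at most $2\sqrt{|J|d'}$ neurons. Every $J'\subset J$ meets at least $|J'|/k$ blocks, so by triangularity its functionals have rank at least $|J'|/k$. While more than half of $J$ is unassigned, the fact above therefore gives a new group of size more than $|J|/(6k)$. After at most $3k$ groups, at most half of $J$ remains, and we start again with the remainder. Summing the geometric series shows that the first layer has $O(\sqrt{nd'})+d'+p+s_\phi(n)$ neurons and that $K=O(\sqrt{n/d'}+1)$.

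Apply Lemma~\ref{lma:blowup} with $\alpha=0$. Rescale each $v^j$ so that $\phi$ is a polynomial near $c_*+v_i^j$ whenever $v_i^j\ne0$. This excludes only a nowhere dense set of scalings. Choose linear maps $h^j:\R^n\to E$ with $h^j(y)=y$ on $G_j$, and set
\[
\Gamma^j(y)=\frac{\phi(c_\nu\one+v^j+\delta_\nu h^j(y))-\phi(c_\nu\one+v^j)}{\omega_\nu},\qquad F(y)=\sum_{j=1}^KR^{-j}\Gamma^j(y),\qquad y\in[0,1]^n.
\]
If $v_i^j\ne0$, then $\Gamma_i^j\to0$ uniformly as $\nu\to\infty$, because $\delta_\nu/\omega_\nu\to0$. If $v_i^j=0$, then $\Gamma_i^j(y)=\theta_\nu(0,h_i^j(y))$, which is bounded uniformly for large $\nu$. So for $i\in G_j$ and fixed $R\ge2$,
\[
R^jF_i(y)=\theta_\nu(0,y_i)+O(1/R)+o(1)\quad\text{as }\nu\to\infty,
\]
uniformly in $y$. Choose $R$ large and then $\nu$ large. By (F1), applied to the rescaled coordinates, the image of $F$ has nonempty interior. Lemma~\ref{lma:interior} now gives a second layer of width $(d'+1)K=O(\sqrt{nd'}+d')$.
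\end{proof}

\section{Four or more layers}
\label{sec:deep}

Without the H\"older condition, Lemma~\ref{lma:gate} controls $\Gamma_i$ only at $\tau=1$. That still gives approximate indicator vectors, and one more layer turns them into functions that satisfy \eqref{eq:gate} on a whole interval.

\begin{theorem}
\label{thm:four}
Let $\phi:\R\to\R$ be continuous, nowhere polynomial on an interval, and not locally Lipschitz. Let $m\in\N$ and $k=\lceil n/m\rceil$. Then the four-layer FNN with activation $\phi$ and widths $(m+k,m+2k,2(d'+1)k)$ interpolates $n$ arbitrary points.
\end{theorem}
\begin{proof}
Use $m$ neurons of the first layer to obtain an $m$-free space $E_0$, and fix an injective $z\in E_0$. Applying Lemma~\ref{lma:free} to $z$, use $m$ neurons of the second layer to obtain an $m$-free space $E_1$. Choose $G_j$, $h^j$ and $M$ as in the proof of Theorem~\ref{thm:holder}, with $E_1$ in place of $E_0$.

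Let $\eta>0$. Apply Lemma~\ref{lma:gate} to each $G_j$, with $\alpha=0$, $u\in E_0$ and tolerance $\eta$. With $k$ more neurons in the first layer and $2k$ more in the second, the span of the second layer contains vectors $p^j$ with $\|p^j-\one_{G_j}\|_\infty\le\eta$. The maps $h^j$ and the bound $M$ do not depend on $\eta$.

Since $\phi$ is continuous and not affine, there are $c$ and $\delta$ with $D=\phi(c+2\delta)-2\phi(c+\delta)+\phi(c)\ne0$. The continuous function
\[
\Pi(x,\tau)=\big[\phi(c+\delta x+\delta\tau)-\phi(c+\delta x)-\phi(c+\delta\tau)+\phi(c)\big]/D
\]
satisfies $\Pi(0,\tau)=\Pi(x,0)=0$ and $\Pi(1,1)=1$. For small $\eta$, the functions $\Gamma_i^j=\Pi(p_i^j,\cdot)$ therefore satisfy \eqref{eq:gate} with $G=G_j$, $T=[-M,M]$ and $\epsilon=1/(4k)$. By (F1), the image of the map \eqref{eq:F} has nonempty interior. Up to a fixed vector, its values are linear combinations of $2k$ neurons of the third layer. Apply Lemma~\ref{lma:interior}.
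\end{proof}

Once two outputs can be interpolated exactly, we can move the data onto a grid. There the remaining outputs are cheaper.

\begin{lemma}
\label{lma:grid}
Let $\phi:\R\to\R$ be continuous and not a polynomial. Suppose the span of a layer contains vectors $a\in[k]^n$ and $b\in[m]^n$ such that the pairs $(a_i,b_i)$ are distinct. Then two more hidden layers, of widths $k+m$ and $(d'+1)k$, can produce any $d'$ output vectors.
\end{lemma}
\begin{proof}
By Lemma~\ref{lma:ridge}(b), some $k+m$ neurons have a span $E$ that contains every function of $a$ and every function of $b$. Choose $\delta$ such that $\phi(\cdot+\delta)-\phi$ is not constant. Its range contains an interval, so there are $v^1,\ldots,v^k\in\R^k$ for which the vectors $\phi(v^j+\delta\one)-\phi(v^j)$ are linearly independent. By (F5), the set
\[
A=\Big\{\sum_{j=1}^k\phi(v^j+\tau_j\one)\;\Big|\;\tau\in\R^k\Big\}\subset\R^k
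\]
has nonempty interior. As $w^1,\ldots,w^k$ range over $\R^m$, the $k\times m$ matrices with entries $\sum_j\phi(v_r^j+w_s^j)$ range over all matrices with columns in $A$. The entries of such a matrix at the positions $(a_i,b_i)$ form a vector in $S_k(E)$. So $S_k(E)$ has nonempty interior, and Lemma~\ref{lma:interior} applies.
\end{proof}

\section{Necessary and sufficient numbers of neurons}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\phi:\R\to\R$ be continuous and not a polynomial. There is a constant $C$, depending only on $\phi$, such that for all $n\ge3$ and $d,d'\in\N$ some $(L+1)$-layer FNN with activation $\phi$ interpolates $n$ arbitrary points of $\R^d\times\R^{d'}$ and has at most
\begin{itemize}
\item[(a)] $C(\sqrt{nd'}+d')+Ls_\phi(n)$ neurons, if $L\ge3$, or if $L=2$ and $\phi$ is locally H\"older;
\item[(b)] $2\sqrt{nd'}+C(\sqrt n+d')+Ls_\phi(n)$ neurons, if $L\ge5$.
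\end{itemize}
Moreover, fix any continuous $\phi$, any $d'$ and any $L\ge3$. Then $(L+1)$-layer FNNs with $O(\sqrt n)$ neurons interpolate $n$ arbitrary points for all large $n$ if and only if $\phi$ is not a polynomial and $s_\phi(n)=O(\sqrt n)$.
\end{theorem}
\begin{proof}
A layer of width $s_\phi(n)$ passes on an injective vector, so such layers can be placed in front of any of our constructions. It is thus enough to find an FNN with at most $L$ hidden layers.

For (a), take $m=\lceil\sqrt{nd'}\rceil$, so that $\lceil n/m\rceil\le\sqrt{n/d'}+1$. Suppose $\phi$ is locally polynomial on a dense open set. Then Theorem~\ref{thm:lipschitz}(b) applies if $\phi$ is locally Lipschitz, and Theorem~\ref{thm:singular} applies if it is not. Otherwise, $\phi$ is nowhere polynomial on some interval. Then Theorem~\ref{thm:holder} applies if $\phi$ is locally H\"older, and Theorem~\ref{thm:four} applies if it is not.

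For (b), take $k=\lceil\sqrt{n/d'}\rceil$ and $m=\lceil n/k\rceil$, and assign distinct pairs $(a_i,b_i)\in[k]\times[m]$ to the data points. By (a) with two outputs, three hidden layers with $O(\sqrt n)+3s_\phi(n)$ neurons put $a$ and $b$ in the span of the third. Lemma~\ref{lma:grid} adds $m+kd'+2k\le2\sqrt{nd'}+2\sqrt n+d'+3$ hidden neurons.

The last claim follows from (a) and Theorem~\ref{thm:necessary}.
\end{proof}

Fix $L\ge5$ and suppose $s_\phi(n)=1$. If $d'\to\infty$ and $d'=o(n)$, then part (b) gives $(2+o(1))\sqrt{nd'}$ neurons. Theorem~\ref{thm:necessary} shows that every locally Lipschitz activation needs this many. So the constant $2$ cannot be lowered for the class of activations considered here.

Finally, consider the hypotheses of \citet[Thm.~6.1]{madden}: $L\ge2$, each activation is real analytic and nonconstant near some point, and the last two are non-polynomial there. Use Lemma~\ref{lma:sep} for the first $L-2$ layers, and Theorem~\ref{thm:lipschitz}(a) with $m=\lceil\sqrt{n(d'+1)}\rceil$ for the last two. This gives fewer than $2\sqrt{n(d'+1)}+d'+L$ hidden neurons for every data set with distinct inputs, which recovers that theorem since $d'+1\le2d'$.

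\section{Conclusion}

Interpolation with $O(\sqrt{nd'}+d')$ neurons needs neither a differentiable activation nor generic data. With four or more layers, the only obstructions among continuous activations are polynomials and the failure of the first layer to separate the inputs.

Three questions are not settled here. We do not know whether three layers always suffice for activations that are not locally H\"older. For bounded $d'$, the term $C\sqrt n$ in Theorem~\ref{thm:main}(b) has the same order as the leading term, so our bound does not identify the best constant. Finally, the lower bound $2\sqrt{nd'}-3$ is proved only for locally Lipschitz activations, and a particular rough activation may need far fewer neurons.

\begin{thebibliography}{99}

\bibitem[Banakh et~al.(2018)]{bjj}
T.~Banakh, E.~Jab{\l}o\'nska, and W.~Jab{\l}o\'nski. The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\R^n$. arXiv:1805.01997, 2018.

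\bibitem[Baum(1988)]{baum}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4, 1988.

\bibitem[Bonnice and Edelstein(1967)]{be}
W.~Bonnice and M.~Edelstein. Flats associated with finite sets in $P^d$. \emph{Nieuw Archief voor Wiskunde}, 15, 1967.

\bibitem[Bubeck et~al.(2020)]{bubeck}
S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

\bibitem[Cover(1965)]{cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, 14, 1965.

\bibitem[Frantzikinakis(2023)]{frantzikinakis}
N.~Frantzikinakis. Joint ergodicity of sequences. \emph{Advances in Mathematics}, 417, 2023.

\bibitem[Gowers(2001)]{gowers}
W.~T. Gowers. A new proof of Szemer\'edi's theorem. \emph{Geometric and Functional Analysis}, 11, 2001.

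\bibitem[Hansen(1965)]{hansen}
S.~Hansen. A generalization of a theorem of Sylvester on the lines determined by a finite point set. \emph{Mathematica Scandinavica}, 16, 1965.

\bibitem[Huang(2003)]{huang}
G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Transactions on Neural Networks}, 14, 2003.

\bibitem[Hurewicz and Wallman(1941)]{hw}
W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[Joly et~al.(1995)]{jmr}
J.-L. Joly, G.~M\'etivier, and J.~Rauch. Trilinear compensated compactness and nonlinear geometric optics. \emph{Annals of Mathematics}, 142, 1995.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kulpa(1997)]{kulpa}
W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104, 1997.

\bibitem[Leshno et~al.(1993)]{leshno}
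M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.

\bibitem[Madden(2024)]{madden}
L.~Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.

\bibitem[Madden and Thrampoulidis(2023)]{mt}
L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

\bibitem[Park et~al.(2020)]{park}
S.~Park, J.~Lee, C.~Yun, and J.~Shin. Provable memorization via deep neural networks using sub-linear parameters. arXiv:2010.13363, 2020.

\bibitem[Peluse(2019)]{peluse}
S.~Peluse. On the polynomial Szemer\'edi theorem in finite fields. \emph{Duke Mathematical Journal}, 168, 2019.

\bibitem[Peluse and Prendiville(2024)]{pp}
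S.~Peluse and S.~Prendiville. Quantitative bounds in the nonlinear Roth theorem. \emph{Inventiones Mathematicae}, 238, 2024.

\bibitem[Pinkus(1999)]{pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.

\bibitem[Vardi et~al.(2021)]{vardi}
G.~Vardi, G.~Yehudai, and O.~Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.

\bibitem[Yun et~al.(2019)]{yun}
C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{Advances in Neural Information Processing Systems}, 2019.

\end{thebibliography}

\end{document}
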